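\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}
\title{Inference on the local effective dimension\\ beyond nested models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local effective dimension of a signal is the size of the model that an oracle would use to
recover it from noisy data. For nested models it can be inferred by selecting a model. We treat
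non-nested collections, where the oracle model itself is out of reach. For the models that respect
a partial order of width $w$, we locate the effective dimension within a margin $o(w)$, uniformly
over $\ell_2$ and over all such orders. For every such order the margin $we^{-C\sqrt{\log w}}$ is
unattainable, and any selected model misplaces, in the worst case, a fixed multiple of $w$
coordinates. For arbitrary collections of subspaces of $\RR^n$ we give a \emph{necessary and
sufficient} condition for a margin $o(n)$ on bounded signals: it is attainable in Gaussian noise
exactly when it is attainable from an arbitrarily small random fraction of noiseless coordinates.
This follows from a comparison of the two experiments that is valid for every Lipschitz functional.
Applications to anisotropic smoothness, wavelets and change points are given.
\end{abstract}

\section{Introduction}

Consider the Gaussian sequence model
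\begin{equation}\label{model}
X_i=\theta_i+\varepsilon\xi_i,\qquad \xi_i\overset{\rm ind}{\sim}\mathrm N(0,1),\qquad i\in\cP,
\end{equation}
with a finite or countable index set $\cP$, an unknown signal $\theta\in\ell_2$ and a known
$\varepsilon>0$. A collection $\cM$ of finite subsets of $\cP$, called \emph{models}, is given.
For $\tau>0$ put
\[
r_\tau(I,\theta)=\sum_{i\notin I}\theta_i^2+\tau\varepsilon^2|I|,\qquad
r_\tau(\theta)=\min_{I\in\cM}r_\tau(I,\theta).
\]
The \emph{local effective dimension} $d_\tau=d_\tau(\theta)$ is the smallest size of a minimizer.
It is the number of coordinates that an oracle would keep at noise level $\sqrt\tau\varepsilon$.

Belitser \cite{Bel} posed the problem of inference on $d_\tau$ for the nested models
$\{1,\ldots,d\}$. He showed that, for any $0<\tau_1<\tau_2$, an empirical Bayes posterior and its
mode leave the interval
\begin{equation}\label{target}
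\cJ(x)=[\,d_{\tau_2}(\theta)-x,\ d_{\tau_1}(\theta)+x\,]
\end{equation}
with a probability that is exponentially small in the \emph{margin} $x$, uniformly over $\ell_2$.
The two endpoints express one-sided control of undershoot and of overshoot. He also showed that
no estimator achieves this with $\tau_1=\tau_2$. We therefore take \eqref{target} as the target
and ask for which collections $\cM$ it can be reached.

Collections used for sparse, spatially inhomogeneous or multivariate signals are not nested, and
often contain exponentially many models of each size. Methods that compare risk estimates model by
model then pay for the number of models. Penalties must exceed a level set by that number
\cite{BM01,BM07}, and oracle results hold up to multiplicative constants \cite{BN}. The work
closest to ours is that of Rohde and D\"umbgen \cite{RD}, who construct confidence sets for the
oracle model in general finite collections. Their bounds put the risks of the retained models
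within a factor $1+o(1)$ of $r_1(\theta)$ when $\varepsilon^2\log|\cM|=o(r_1(\theta))$. This
excludes exponentially large collections. For the collection of all subsets, $d_\tau$ and $r_\tau$
are sums over coordinates, and the theory of nonsmooth additive functionals applies
\cite{LNS,CL,CV}. For general collections they are neither additive nor smooth, so neither that
theory nor the theory of smooth functionals \cite{KZ} covers them.

We give two answers. The first concerns hierarchical collections: a partial order on $\cP$ is
given, and a coordinate may be used only together with all coordinates below it. Nested models,
all subsets, rooted subtrees and downward closed sets of multi-indices are of this kind. We prove
that the \emph{width} $w$ of the order governs the problem. For every order, the best margin lies
between $we^{-C\sqrt{\log w}}$ and $o(w)$, while the oracle model cannot be determined to within
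$o(w)$ coordinates. The setting of \cite{Bel} is $w=1$. In particular, the proportion of $n$
coordinates that the oracle keeps can be located consistently under any hierarchy, although one
cannot in general tell which coordinates these are.

The second answer concerns arbitrary collections of linear subspaces of $\RR^n$. For some of them
a margin $o(n)$ is impossible, and we characterize those for which it is possible. The
characterization rests on a general fact. On bounded signals, a Lipschitz functional can be
estimated with error of smaller order than the plug-in bound, at every noise level, if and only if
it can be so estimated from every positive fraction of its coordinates, drawn at random and
observed without noise.

Several tools are borrowed. The upper bound for hierarchies uses deconvolution kernels \cite{SC},
the container algorithm of Kleitman and Winston \cite{KW} (applied to property testing in
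\cite{BS}), an iteration over scales as in the strong regularity lemma \cite{AFKS}, and the local
approximability of covering problems \cite{KMW,PR}. The comparison of experiments uses the
\emph{less noisy} order of K\"orner and Marton \cite{KM}, in its $\chi^2$ form \cite{MP}, and its
tensorization. Domination of a noisy channel \emph{by} an erasure channel is standard \cite{PW}.
We need the opposite direction, and obtain it after a small perturbation of the signal.

Section \ref{sec2} contains notation and the construction of a kernel. The main results are in
Section \ref{sec3}. Section \ref{sec4} relates them to common structural assumptions, and Section
\ref{sec5} contains the proofs.

\section{Notation and construction of the kernel}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ and $\Phi$ for the standard normal density
and distribution function, and $v(D)=\sum_{i\in D}v_i$ for a vector $v$. Thus
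$\theta^2(D)=\sum_{i\in D}\theta_i^2$. Estimators may use auxiliary randomization.

A \emph{hierarchy} is a partial order $\preceq$ on $\cP$ in which all the sets
${\downarrow}i=\{j:j\preceq i\}$ are finite. Its models are the finite sets $I$, including
$\emptyset$, such that ${\downarrow}i\subseteq I$ for all $i\in I$. Its \emph{width} is the
supremum of the sizes of its antichains (sets of pairwise incomparable elements). By Dilworth's
theorem \cite{Dil}, an order of width at most $w<\infty$ can be partitioned into at most $w$
chains.

For a hierarchy the minimum defining $r_\tau(\theta)$ is attained: a minimizing sequence has
bounded sizes, and a pointwise limit of a subsequence is a minimizer. Models are closed under
unions and intersections, and
\[
r_\tau(I\cup I',\theta)+r_\tau(I\cap I',\theta)=r_\tau(I,\theta)+r_\tau(I',\theta).
\]
Hence there is a minimizer $I_\tau$ contained in all others, and $d_\tau=|I_\tau|$. Comparing
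$I_\tau$ with $I_\tau\cup I$ and $I_\tau\cap I$ gives, for every model $I$,
\begin{equation}\label{opt}
\theta^2(I\setminus I_\tau)\le\tau\varepsilon^2|I\setminus I_\tau|,\qquad
\theta^2(I_\tau\setminus I)\ge\tau\varepsilon^2|I_\tau\setminus I|.
\end{equation}
For any collection, the definition of $r_\tau$ as a minimum gives
\begin{equation}\label{slope}
d_t(\theta)\le\frac{r_t(\theta)-r_s(\theta)}{(t-s)\varepsilon^2}\le d_s(\theta),\qquad 0<s<t.
\end{equation}

The following lemma lets us exchange Gaussian noise for a much smaller noise with heavier tails.

\begin{lemma}\label{kernel}
There are a probability density $K$ with finite second moment and a constant $C_0>0$ with the
following property. For $\eta\in(0,1]$ let $K_\eta(x)=K(x/\eta)/\eta$ and
$A_\eta=e^{C_0/\eta^2}$. Then some integrable real function $L_\eta$ satisfies
\[
\varphi*L_\eta=K_\eta,\qquad \varphi*|L_\eta|\le A_\eta K_\eta\quad\text{on }\RR.
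\]
In particular $\int L_\eta=1$ and $\int|L_\eta|\le A_\eta$.
\end{lemma}

Below, $Z,Z_1,Z_2,\ldots$ have density $K$ and are independent of each other and of everything
else.

\section{One- and two-sided inference for non-nested models}\label{sec3}

We begin with a preliminary statement on the oracle risk of a finite hierarchy.

\begin{proposition}\label{finite}
For all $\tau,\gamma>0$ there is $c=c(\tau,\gamma)>0$ such that every hierarchy with at most $n$
elements admits an estimator $\hat r$ with
\[
\sup_\theta\PP_\theta\big(|\hat r-r_\tau(\theta)|>\gamma n\varepsilon^2\big)\le c^{-1}e^{-cn}.
\]
\end{proposition}

For the effective dimension, the number of elements can be replaced by the width, and the
hierarchy may be infinite.

\begin{theorem}[\bf overshoot and undershoot control]\label{upper}
For all $0<\tau_1<\tau_2$ and $\gamma>0$ there is $c=c(\tau_1,\tau_2,\gamma)>0$ such that, for
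every $w\in\NN$ and every hierarchy of width at most $w$, some estimator $\hat d$ satisfies
\[
\sup_{\theta\in\ell_2}\PP_\theta\big(\hat d\notin[d_{\tau_2}-\gamma w,\ d_{\tau_1}+\gamma w]\big)
\le c^{-1}e^{-cw}.
\]
\end{theorem}

Letting $\gamma$ decrease slowly with $w$ gives a margin $o(w)$ that is the same for all
hierarchies. Two-sided inference follows on average over $\tau$, with no condition on the signal.

\begin{corollary}\label{twosided}
In the setting of Theorem \ref{upper}, with a smaller $c$, there are estimators $\hat d_\tau$ such
that
\[
\sup_{\theta\in\ell_2}\PP_\theta\Big(\int_{\tau_1}^{\tau_2}|\hat d_\tau-d_\tau|\,d\tau>
\gamma(d_{\tau_1}+w)\Big)\le c^{-1}e^{-cw}.
\]
\end{corollary}

To see this, cut $[\tau_1,\tau_2]$ into cells $[s,t]$ of length at most $\gamma$. Apply the
theorem to each cell with $\gamma/(\tau_2-\tau_1)$ in place of $\gamma$. The error on a cell is at
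most $d_s-d_t+\gamma w/(\tau_2-\tau_1)$, and the differences $d_s-d_t$ telescope.

The first two lower bounds below hold for each individual hierarchy. The third shows that closure
under only one of the two set operations is not enough.

\begin{theorem}[\bf lower bounds]\label{lower}
For all $0<\tau_1<\tau_2$ there are $C,w_0,\rho>0$ such that the following holds.
\begin{itemize}
\item[\rm(i)] If a hierarchy has an antichain of size $w\ge w_0$, every estimator $\hat d$
satisfies
\[
\sup_{\theta\in\ell_2}\PP_\theta\big(\hat d\notin\cJ(we^{-C\sqrt{\log w}})\big)\ge1/3.
\]
\item[\rm(ii)] If a hierarchy has an antichain of size $w$, every data-driven set $\hat I$
satisfies
\[
\sup_{\theta\in\ell_2}\EE_\theta\big(|I_{\tau_2}\setminus\hat I|+|\hat I\setminus I_{\tau_1}|\big)
\ge\Phi\big(-\sqrt{\tau_2/2}\big)\,w.
\]
\item[\rm(iii)] For every $n\ge w_0$ there is a collection of subsets of $\{1,\ldots,n\}$, closed
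under intersections, for which every estimator satisfies
$\sup_\theta\PP_\theta(\hat d\notin\cJ(\rho n))\ge1/3$. The supremum may be restricted to
$\theta\in\{0,\sqrt{2\tau_2}\,\varepsilon\}^n$. There is also such a collection closed under
unions.
\end{itemize}
\end{theorem}

By Theorems \ref{upper} and \ref{lower}(i), a hierarchy admits a finite margin at every confidence
level, as nested models do, \emph{if and only if its width is finite}.

\begin{remark}
The procedure of \cite{Bel} cannot give Theorem \ref{upper}. For all subsets of $n$ coordinates
($w=n$), the analogous posterior gives $I$ a weight proportional to
$\exp\{\frac12\sum_{i\in I}(X_i^2/\varepsilon^2-A)\}$, where $A$ is a penalty constant. This
posterior and its mode both decide on $i$ from $X_i$ alone. Let $p_0$ and $p_1$ be the inclusion
probabilities at $\theta_i=0$ and $\theta_i=\sqrt{2\tau_2}\,\varepsilon$. Then
$p_0+1-p_1\ge2\Phi(-\sqrt{\tau_2/2})$. So for every $A$ the selected dimension errs by a fixed
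multiple of $n$ at one of two constant signals.
\end{remark}

We now determine the minimal condition for arbitrary collections. In a \emph{$\delta$-subsample},
each pair $(i,\theta_i)$ is revealed exactly with probability $\delta$, independently over $i$,
and nothing else is observed. For $F:[-M,M]^n\to\RR$, let $\cR_{\rm noise}(F,\varepsilon)$ and
$\cR_{\rm sub}(F,\delta)$ be the minimax root mean squared errors over the cube for estimating
$F(\theta)$, from \eqref{model} and from a $\delta$-subsample respectively.

\begin{theorem}[\bf noise versus subsampling]\label{compare}
There is an absolute constant $C$ such that, for all $n\in\NN$, $M,\varepsilon>0$,
$\delta\in(0,1)$ and all $F$ with $|F(\theta)-F(\theta')|\le\|\theta-\theta'\|$,
\begin{align}
\cR_{\rm noise}(F,\varepsilon)&\le\cR_{\rm sub}(F,\delta)
+\frac{C\varepsilon\sqrt n}{\sqrt{\log(1/\delta)}},\label{cmp1}\\
\cR_{\rm sub}(F,\delta)&\le\cR_{\rm noise}(F,M/\delta).\label{cmp2}
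\end{align}
\end{theorem}

The plug-in bound is $\varepsilon\sqrt n$. The last term of \eqref{cmp1} does not depend on $M$,
and its order cannot be improved in general; see Remark \ref{sharp}.

Now let $\cM_n$ be any nonempty collection of linear subspaces of $\RR^n$, and fix $\varepsilon$.
Put
\[
r_\tau(\theta)=\min_{0\le k\le n}\Big\{\inf_{E\in\cM_n,\ \dim E=k}
\operatorname{dist}^2(\theta,E)+\tau\varepsilon^2k\Big\},
\]
and let $d_\tau(\theta)$ be the smallest minimizing $k$. Call the effective dimension
\emph{inferable} from a given type of data if, for all $M,\gamma>0$ and $0<\tau_1<\tau_2$, there
are estimators based on these data with
\[
\sup_{\theta\in[-M,M]^n}\PP_\theta\big(\hat d\notin\cJ(\gamma n)\big)\to0,\qquad n\to\infty.
\]

\begin{theorem}[\bf minimal condition]\label{criterion}
For any sequence $(\cM_n)$, the effective dimension is inferable from the data \eqref{model} if
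and only if it is inferable from a $\delta$-subsample for every $\delta\in(0,1)$.
\end{theorem}

\begin{remark}
These results concern what is statistically possible. The constant $c$ in Theorem \ref{upper}
comes from an iteration of exponentials and is extremely small, and the estimator searches an
exponentially large family. The proof of \eqref{cmp1} uses the minimax theorem. We do not
determine the exact order of the best margin between $we^{-C\sqrt{\log w}}$ and $o(w)$.
\end{remark}

\section{Relation to smoothness and sparsity structures}\label{sec4}

Hierarchies in function estimation usually have infinite width. Theorem \ref{upper} can then be
applied scale by scale. Let $\cP_d=\{i:|{\downarrow}i|\le d\}$, the union of all models of size at
most $d$.

\begin{corollary}\label{local}
Suppose that, for some $a\in\NN$, the width of $\cP_d$ is at most $ad$ for all $d\in\NN$. Then for
all $0<\tau_1<\tau_2$ and $\gamma\in(0,1)$ there are $c>0$ and an estimator $\hat d$ such that
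\[
\sup_{\theta\in\ell_2}\PP_\theta\big(\hat d\notin[(1-\gamma)d_{\tau_2}-x,\ d_{\tau_1}+x]\big)
\le c^{-1}e^{-cx}\qquad\text{for all }x>0.
\]
\end{corollary}

Apart from the factor $1-\gamma$, this is the conclusion of \cite{Bel}. If
$d_{\tau_1}\le(1+\gamma)d_{\tau_2}$, it gives the two-sided bound
$|\hat d-d_\tau|\le2\gamma d_\tau+x$ for $\tau\in[\tau_1,\tau_2]$.

\emph{Anisotropic smoothness.} Let $\cP=\NN^p$, $p\ge2$, with the coordinatewise order. Then
$\cP_d=\{i:i_1\cdots i_p\le d\}$. Each point lies on the coordinate line in the direction of its
largest entry, and its other entries have product at most $d^{1-1/p}$. So $\cP_d$ is covered by at
most $pd^{1-1/p}(1+\log d)^{p-2}$ chains, and Corollary \ref{local} applies.

\emph{Wavelets with sparse fine levels.} Let level $j\ge0$ have $2^j$ coefficients and fix
$g\in\NN$. Let a coefficient of level $j$ require all coefficients of levels at most $j-g$. A
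model is then an arbitrary subset on its $g$ finest levels and is complete below them, so the
number of models of size at most $d$ grows exponentially in $d$. Since $|\cP_d|\le2^gd$, Corollary
\ref{local} applies, however small $\tau_1$ and $\tau_2-\tau_1$ are.

Some growth condition is needed. In a binary tree, no test consistently distinguishes $\theta=0$
from a signal equal to $\mu\varepsilon$ on an unknown long path from the root if $\mu^2<2\log2$
\cite{ACHZ}. Hence the conclusion of Corollary \ref{local} fails for the subtrees of the infinite
binary tree when $\tau_2<2\log2$.

\emph{Change points.} Let $\cM_n$ consist of the spaces of vectors that are constant on the
intervals of a partition of $\{1,\ldots,n\}$. Then $d_\tau$ is the number of segments that the
oracle uses. Cut $\{1,\ldots,n\}$ into blocks of length $q$, the last possibly shorter. The sum of
the blockwise values of $r_\tau$ differs from $r_\tau(\theta)$ by at most $\tau\varepsilon^2n/q$.
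A $\delta$-subsample contains each block entirely with probability at least $\delta^q$,
independently over blocks. Inverse probability weighting therefore estimates the sum without bias
and with variance $O(n)$. By \eqref{slope} and Theorem \ref{criterion}, the number of segments is
inferable in Gaussian noise, with no assumption on the sizes or spacing of the jumps.

\section{Proofs}\label{sec5}

Notation introduced within a proof is local to it. Adding and subtracting an independent copy of
the noise produces two independent observations with noise variance $2\varepsilon^2$. Proposition
\ref{finite} and Theorem \ref{upper} are claimed for all values of their parameters. After
rescaling, we may thus assume in their proofs that $\varepsilon=1$ and that we have two
independent observations $X'=\theta+\xi'$ and $X''=\theta+\xi''$ with standard normal noise.

\begin{proof}[Proof of Lemma \ref{kernel}]
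Let $u(x)=\big(\frac{\sin(x/4)}{x/4}\big)^4$, and let $K$ be the density proportional to
$u(x)+u(x+2\pi)$. Since $\sin^4+\cos^4\ge1/2$, the function $K(x)(1+|x|)^4$ is bounded away from
$0$ and $\infty$. The Fourier transform of $u$ is a multiple of the fourfold convolution of the
indicator of $[-1/4,1/4]$. Hence $\hat K$ is supported on $[-1,1]$, and its distributional
derivatives of order at most four are finite measures.

Define $\ell$ by $\hat\ell(t)=\hat K(t)e^{t^2/(2\eta^2)}$, and put $L_\eta(x)=\ell(x/\eta)/\eta$.
By the Leibniz rule, $\hat\ell$ and its fourth derivative have total mass at most
$Ce^{1/\eta^2}$. Therefore $|\ell(x)|\le C'e^{1/\eta^2}(1+|x|)^{-4}$. The function $L_\eta$ is
real, and $\varphi*L_\eta=K_\eta$ because the Fourier transforms agree. Finally, the inequality
$1+|y|\le(1+|y-z|)(1+|z|)$ gives, for $\xi\sim\mathrm N(0,1)$,
\[
\EE|L_\eta(x-\xi)|\le C'e^{1/\eta^2}\,\frac{\EE(1+|\xi|/\eta)^4}{\eta(1+|x|/\eta)^4}
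\le C''\eta^{-4}e^{1/\eta^2}K_\eta(x)\le e^{C_0/\eta^2}K_\eta(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
It suffices to obtain the error $5\gamma n$.

\emph{Step 1: large coordinates.} Let $m\ge2$ and $B=4m^4$. Using $X'$, define functions on $\RR$
by
\[
b_i(t)=(X_i')^2\ \text{ if }|X_i'|>m^2,\qquad b_i(t)=t^2\wedge B\ \text{ otherwise}.
\]
Then $b_i(\theta_i)=\tilde\theta_i^2$, where $\tilde\theta_i$ is $X'_i$ in the first case and the
projection of $\theta_i$ on $[-2m^2,2m^2]$ in the second. Put $e_i=|\xi_i'|1\{|\xi'_i|>m\}$. We
have $|\theta_i-\tilde\theta_i|\le|\tilde\theta_i|/m+e_i$. Indeed, in the first case the left side
is $|\xi_i'|\le m+e_i$. In the second it vanishes unless $|\theta_i|>2m^2$, and then
$e_i=|\xi'_i|\ge|\theta_i|-m^2$. Consequently, for every model $I$,
\[
\big|r_\tau(I,\theta)^{1/2}-r_\tau(I,\tilde\theta)^{1/2}\big|\le
r_\tau(I,\tilde\theta)^{1/2}/m+\|e\|.
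\]
Minimizing over $I$ and using $r_\tau\le\tau n$, we get
$|r_\tau(\theta)-r_\tau(\tilde\theta)|\le2\tau n/m+2\sqrt{\tau n}\|e\|$. Now
$\EE\exp(e_i^2/4)\to1$ as $m\to\infty$. By the exponential Markov inequality we can fix
$m=m(\tau,\gamma)$ so that
\begin{equation}\label{trunc}
|r_\tau(\theta)-r_\tau(\tilde\theta)|\le\gamma n
\end{equation}
with probability at least $1-e^{-\gamma^2n/(128\tau)}$. From now on we condition on $X'$. Each
$b_i$ is then a known nonnegative $B$-Lipschitz function of oscillation at most $B$.

\emph{Step 2: vertex covers.} Let $G$ be the bipartite graph with left vertices $i\in\cP$, right
vertices $j'$ for $j\in\cP$, and an edge $ij'$ whenever $j\preceq i$. Enumerate its vertices. For
$t\in\RR^{\cP}$ give $i$ the weight $b_i(t_i)$ and $j'$ the weight $\tau$. A \emph{cover} is a set
of vertices meeting every edge. For a vertex set $T$, let $\Psi_T(t)$ be the least weight of a
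cover containing $T$. Clearly $\Psi_T\ge\Psi_\emptyset$ and
\begin{equation}\label{lip}
|\Psi_T(t)-\Psi_T(t')|\le B\sum\nolimits_i|t_i-t_i'|.
\end{equation}
A cover with left part $\cP\setminus I$ contains the right copy of the model
$I'=\bigcup_{i\in I}{\downarrow}i$. So its weight at $t=\theta$ is at least
$r_\tau(I',\tilde\theta)$. Conversely, each model $I$ yields a cover of weight
$r_\tau(I,\tilde\theta)$. Thus $\Psi_\emptyset(\theta)=r_\tau(\tilde\theta)$.

\emph{Step 3: bounded degrees.} We claim that for each $\Delta\in\NN$ there is $\beta(\Delta)>0$,
depending only on $\Delta,\tau,\gamma$, with the following property. If all degrees in $G-T$ are
at most $\Delta$, then some statistic $\hat\Psi_T$ of $X''$ satisfies
\begin{equation}\label{oneT}
\PP_\theta\big(|\hat\Psi_T-\Psi_T(\theta)|>3\gamma n\big)\le2e^{-2\beta(\Delta)n}.
\end{equation}
For $y\in[0,1]^{\cP\setminus T}$ define the convex function
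\[
f(y)=\sum_{i\notin T}\big(b_i(t_i)\wedge\tau\Delta\big)(1-y_i)+\tau\sum_{j'\notin T}\max_{i\sim j'}y_i,
\]
where $\sim$ is adjacency in $G-T$ and an empty maximum is $0$. For binary $y$, $f(y)$ is the least
weight of a cover of $G-T$ with left part $\{i:y_i=0\}$, the left weights being truncated at
$\tau\Delta$. Truncation does not change the optimum, since a left vertex of weight above
$\tau\Delta$ can be traded for its neighbours. Also $f(y)=\int_0^1f(1\{y>s\})\,ds$, so $f$ has a
binary minimizer $y^*$. Hence $\Psi_T(t)$ is the weight of $T$ plus $f(y^*)$.

Let each $j'$ that has neighbours select the first one at which its maximum is attained. Then
\[
g_i(y)=-\big(b_i(t_i)\wedge\tau\Delta\big)+\tau\,\#\{j'\text{ selecting }i\}\in[-\tau\Delta,\tau\Delta]
\]
defines a subgradient of $f$ at $y$. Put $R=\lceil(\tau\Delta/\gamma)^2\rceil$,
$\sigma=1/(\tau\Delta\sqrt R)$ and $y^0=0$. Let $y^{k+1}$ be the coordinatewise projection of
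$y^k-\sigma g(y^k)$ on $[0,1]$. Summing the inequalities
\[
\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2-2\sigma\big(f(y^k)-f(y^*)\big)+\sigma^2n\tau^2\Delta^2
\]
gives $0\le R^{-1}\sum_{k<R}f(y^k)-f(y^*)\le n\tau\Delta/\sqrt R\le\gamma n$.

For $v\in T$ let $h_v(t)$ be the weight of $v$. For $v\notin T$ let $h_v(t)$ be the average over
$k<R$ of the term of $f(y^k)$ indexed by $v$. We have shown that
$|\sum_vh_v(t)-\Psi_T(t)|\le\gamma n$ for all $t$. By induction, $y_i^k$ depends only on the $t_l$
with $l$ within distance $2k$ of $i$ in $G-T$. So $h_v$ depends on a fixed set $N_v$ of at most
$q=(\Delta+1)^{2R}$ coordinates, and each coordinate lies in at most $q$ of the sets $N_v$. Each
$h_v$ has oscillation at most $B+\tau\Delta$.

Fix $\eta\in(0,1]$ with $B\eta\,\EE|Z|\le\gamma$, and define
\[
\hat\Psi_T=\sum_v\int h_v\big((X''_i+z_i)_{i\in N_v}\big)\prod_{i\in N_v}L_\eta(z_i)\,dz_i .
\]
By Lemma \ref{kernel}, $\EE_\theta\hat\Psi_T=\EE\sum_vh_v((\theta_i+\eta Z_i)_i)$. By \eqref{lip}
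this is within $2\gamma n$ of $\Psi_T(\theta)$. Changing one coordinate of $X''$ changes
$\hat\Psi_T$ by at most $D=q(B+\tau\Delta)A_\eta^q$. The bounded differences inequality \cite{McD}
bounds the probability of a deviation $\gamma n$ from the mean by $2e^{-2\gamma^2n/D^2}$. This
proves \eqref{oneT} with $\beta(\Delta)=\gamma^2/D^2$.

\emph{Step 4: containers.} Put $J=\lceil(\tau+B)/\gamma\rceil$. Choose integers
$1=\Delta_0<\Delta_1<\dots<\Delta_J$, depending only on $\tau$ and $\gamma$, such that
\[
2\log(e\Delta_k)/\Delta_k\le\beta(\Delta_{k-1}),\qquad k=1,\ldots,J.
\]
Given a cover $C$, run the following algorithm from $T=S=\emptyset$ until all degrees in $G-T$
are at most $1$. Take the first vertex $v$ of maximal degree in $G-T$. If $v\in C$, add it to $T$.
Otherwise add $v$ to $S$ and add all its neighbours, which lie in $C$, to $T$.

Let $T_k,S_k$ be the current sets when the maximal degree of $G-T$ is at most $\Delta_k$ for the
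first time. Then $T_J\subseteq\dots\subseteq T_0\subseteq C$. Every element of $S_k$ added more
than $\Delta_k$ new vertices to $T$, so $|S_k|\le2n/\Delta_k$. Moreover, $S_k$ determines $T_k$.
Indeed, a vertex examined up to that time is outside $C$ exactly when it is in $S_k$, so the run
can be replayed. Let $\cT_k$ be the family of the sets $T_k$ arising from all covers. Counting the
possible $S_k$ gives
\begin{equation}\label{count}
|\cT_k|\le(e\Delta_k)^{2n/\Delta_k}\le e^{\beta(\Delta_{k-1})n},\qquad k=1,\ldots,J.
\end{equation}

Define known upper weights by $\bar\omega_i=\sup_tb_i(t)$ and $\bar\omega_{j'}=\tau$. Call
$T\in\cT_k$ \emph{reducible} if there is a vertex set $U$ with $\bar\omega(U)\le\gamma n$ such
that all degrees in $G-(T\cup U)$ are at most $\Delta_{k-1}$. Fix one such $U$ for each reducible
$T$, and let $\cT_k^*$ be the family of the resulting sets $T\cup U$. These families are
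determined by $G$ and $X'$.

Let $C$ be an optimal cover at $t=\theta$. Then
$\bar\omega(C)\le\Psi_\emptyset(\theta)+Bn\le(\tau+B)n$. The $J$ sets $T_{k-1}\setminus T_k$ are
disjoint subsets of $C$, so one of them has upper weight at most $\gamma n$. The corresponding
$T_k$ is reducible. With the set $U$ fixed for it, the cover $C\cup U$ shows that
$\Psi_{T_k\cup U}(\theta)\le\Psi_\emptyset(\theta)+\gamma n$. Hence
\[
r_\tau(\tilde\theta)\le\min_{1\le k\le J}\min_{T\in\cT_k^*}\Psi_T(\theta)\le
r_\tau(\tilde\theta)+\gamma n .
\]
Define $\hat r=\min_k\min_{T\in\cT_k^*}\hat\Psi_T$, using $\Delta=\Delta_{k-1}$ for
$T\in\cT_k^*$. By \eqref{oneT} and \eqref{count}, all these statistics have error at most
$3\gamma n$, except with probability $2\sum_{k=1}^Je^{-\beta(\Delta_{k-1})n}$. Together with
\eqref{trunc} this gives $|\hat r-r_\tau(\theta)|\le5\gamma n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
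We use $X'$ either to answer at once or to reduce the problem to $O(w)$ coordinates at a cost that
is a small multiple of $w$. Put $h=(\tau_2-\tau_1)/9$, $t_l=\tau_1+lh$ and $I_l=I_{t_l}$ for
$l=0,\ldots,9$. Let $\gamma'=\gamma h/10$, $\kappa=h/(2\tau_2+2)<1/2$ and $Y_i=(X_i')^2-1$.

\emph{Step 1: noise along chains.} Partition $\cP$ into at most $w$ chains $\Gamma$. Each is
finite or ordered like $\NN$. A model meets $\Gamma$ in an initial segment, whose end we call its
\emph{cut}. Let $V_\Gamma\ge0$ be the supremum of
\[
|Y(D)-\theta^2(D)|-\kappa\big(\theta^2(D)+|D|\big)
\]
over all finite, possibly empty, segments $D$ of $\Gamma$ that run upwards or downwards from the
cut of one of $I_0,\ldots,I_9$. For $|\lambda|\le1/4$,
\[
\log\EE e^{\lambda(Y_i-\theta_i^2)}=-\lambda-\tfrac12\log(1-2\lambda)
+\frac{2\lambda^2\theta_i^2}{1-2\lambda}\le4\lambda^2(\theta_i^2+1).
\]
Take $\lambda=\pm\kappa/4$ and apply the maximal inequality for nonnegative supermartingales.
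There are ten cuts, two directions and two signs, so $\PP_\theta(V_\Gamma>x)\le40e^{-\kappa x/4}$.
It follows that $\EE\exp\{\kappa(V_\Gamma-M)_+/8\}\le1+40e^{-\kappa M/4}$. The $V_\Gamma$ are
independent. So for a sufficiently large $M=M(\kappa,\gamma')$ the event
\begin{equation}\label{event}
\sum\nolimits_\Gamma(V_\Gamma-M)_+\le\gamma'w
\end{equation}
has probability at least $1-e^{-\kappa\gamma'w/16}$. We work on this event. Write $V[D]$ for the
sum of $V_\Gamma$ over the chains that meet $D$. Then $V[D]\le(M+\gamma')w$.

\emph{Step 2: a deterministic inequality.} Put $\Lambda_l(D)=\big|\theta^2(D)-t_l|D|\big|$. For a
model $I$, the sets $I\setminus I_l$ and $I_l\setminus I$ meet each chain in a segment of the
above kind. By \eqref{opt} and $\kappa(t_l+1)\le h/2$,
\begin{align*}
Y(D)&\le(t_l+h/2)|D|-\Lambda_l(D)+V[D]&&\text{for }D=I\setminus I_l,\\
Y(D)&\ge(t_l-h/2)|D|+\tfrac12\Lambda_l(D)-V[D]&&\text{for }D=I_l\setminus I.
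\end{align*}
For a finitely supported vector $p$, possibly random, let $\hat I_j(p)$ be the smallest model
maximizing $Y(I)+p(I)-t_j|I|$. It exists almost surely, since the partial sums of $Y_i-t_j$ tend
to $-\infty$ along each infinite chain. Comparison with $\hat I_j(p)\cap I_l$ shows that
$Y(D)+p(D)\ge t_j|D|$ for $D=\hat I_j(p)\setminus I_l$. Comparison with $\hat I_j(p)\cup I_l$
gives the reverse inequality for $D=I_l\setminus\hat I_j(p)$. Therefore
\begin{equation}\label{key}
h|D|+\Lambda_l(D)\le
\begin{cases}
2\big(V[D]+p(D)\big),&D=\hat I_j(p)\setminus I_l,\ l<j,\\
2\big(V[D]-p(D)\big),&D=I_l\setminus\hat I_j(p),\ l>j.
\end{cases}
\end{equation}
The same comparisons, applied to the difference of two maximizers, show that
$\hat I_j(p)\subseteq\hat I_{j'}(p')$ whenever $j>j'$ and $p\le p'$.

\emph{Step 3: a pilot.} Let $\hat I_1=\hat I_1(0)\supseteq\hat I_8=\hat I_8(0)$ and
$C_1=2(M+\gamma')/h$. For $p=0$, all the sets $D$ in \eqref{key} have size at most $C_1w$. If
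$|\hat I_1|-|\hat I_8|\ge2C_1w$, we output $\hat d=|\hat I_8|+C_1w$. Then
\[
d_{\tau_2}=|I_9|\le\hat d\le|\hat I_1|-C_1w\le|I_0|=d_{\tau_1},
\]
and we are done. Assume from now on that $|\hat I_1\setminus\hat I_8|<2C_1w$. For $2\le l\le7$ we
then have $|I_l\setminus\hat I_1|\le C_1w$ and $|\hat I_1\setminus I_l|\le3C_1w$. Hence
\begin{equation}\label{pilot}
|I_l\triangle\hat I_1|\le4C_1w\quad(2\le l\le7),\qquad |I_2\setminus I_7|\le4C_1w .
\end{equation}

\emph{Step 4: bracketing the oracle.} Put $m=\lceil4MC_1/\gamma'\rceil$. Let $W$ contain, in each
chain, the $m$ elements on either side of the cut of $\hat I_1$ (or as many as exist). Then
$|W|\le2mw$. Define
\[
I^-=\hat I_6(-M1_W)\ \subseteq\ I^+=\hat I_3(M1_W),\qquad Q=I^+\setminus I^- .
\]
By \eqref{key}, both $|I^+\setminus I_2|$ and $|I_7\setminus I^-|$ are at most $C_1w+4Mmw/h$. With
\eqref{pilot}, this gives $|Q|\le C_2w$, where $C_2=\lceil6C_1+8Mm/h\rceil$.

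Fix $l\in\{4,5\}$, and let $D$ be $I_l\setminus I^+$ or $I^-\setminus I_l$. In both cases
\eqref{key} gives
\[
\Lambda_l(D)\le2\big(V[D]-M|D\cap W|\big).
\]
By \eqref{pilot}, the cuts of $I_l$ and $\hat I_1$ are at distance $m$ or more in at most
$4C_1w/m$ chains. In every other chain that meets $D$, the element of $D$ next to the cut of $I_l$
belongs to $W$. So by \eqref{event},
\[
V[D]-M|D\cap W|\le\sum\nolimits_\Gamma(V_\Gamma-M)_++4MC_1w/m\le2\gamma'w .
\]
The model $(I_l\cap I^+)\cup I^-$ lies between $I^-$ and $I^+$. Its value of
$r_{t_l}(\cdot,\theta)$ exceeds $r_{t_l}(\theta)$ by
$\Lambda_l(I_l\setminus I^+)+\Lambda_l(I^-\setminus I_l)\le8\gamma'w$. The models between $I^-$
and $I^+$ are exactly the unions of $I^-$ with the models of the hierarchy induced on $Q$. Writing
$r^Q$ for the oracle risk of that hierarchy, we obtain
\begin{equation}\label{bracket}
0\le\theta^2(\cP\setminus I^+)+t_l|I^-|+r^Q_{t_l}(\theta)-r_{t_l}(\theta)\le8\gamma'w,\qquad l=4,5.
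\end{equation}

\emph{Step 5: the estimator.} The set $Q$ is independent of $X''$. Apply Proposition \ref{finite}
to $(X''_i)_{i\in Q}$, with $n=C_2w$ and with $\gamma'/C_2$ in place of $\gamma$. It yields
$\hat r_4,\hat r_5$ with $|\hat r_l-r^Q_{t_l}(\theta)|\le\gamma'w$, except with probability
exponentially small in $w$. Put
\[
\hat d=|I^-|+(\hat r_5-\hat r_4)/h
\]
(and $\hat d=0$ if $|Q|>C_2w$, which happens only outside the event \eqref{event}). By
\eqref{bracket}, $\hat d$ is within $10\gamma'w/h=\gamma w$ of
$(r_{t_5}(\theta)-r_{t_4}(\theta))/h$. By \eqref{slope}, this quotient lies in
$[d_{\tau_2},d_{\tau_1}]$. All constants depend only on $\tau_1,\tau_2,\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\varepsilon=1$ and $b=\sqrt{2\tau_2}$. For all the signals used below, $d_\tau$ is constant
in $\tau\in[\tau_1,\tau_2]$. In (i) and (iii) we construct two priors whose marginal laws of $X$
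are at total variation distance $o(1)$. Under them, with probability $1-o(1)$, $d_\tau$ falls in
two half-lines that are more than twice the margin apart. Any estimator then defines a test
between the priors, so it fails with probability at least $1/2-o(1)$ for some $\theta$.

For (i) and (ii), fix an antichain $\mathcal A$ of size $w$. Let $\theta_i=b$ if $i$ is strictly
below an element of $\mathcal A$, and $\theta_i=0$ for all other $i\notin\mathcal A$. On
$\mathcal A$ let each $\theta_i$ be either $0$ or of modulus at least $b$. The support of $\theta$
is then a model, and it equals $I_\tau$ for all $\tau\le\tau_2$.

(i) We use moment matching, as in \cite{LNS,CL}. Let $k=\lceil2\log w\rceil$, $R=\sqrt k/2$ and
$E=\{x:b\le|x|\le R\}$, with $w$ so large that $R\ge2b$. Let $p$ be a polynomial of degree at most
$2k$ with $|p|\le1$ on $E$. Its even part is a polynomial of degree at most $k$ in $x^2$, bounded
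by $1$ for $x^2\in[b^2,R^2]$. The extremal property of the Chebyshev polynomial $T_k$ gives
\[
|p(0)|\le T_k\Big(\frac{R^2+b^2}{R^2-b^2}\Big)\le\Big(\frac{R+b}{R-b}\Big)^k\le e^{8b\sqrt k}=:N .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $E$ with
$|\nu|(E)\le N$ and $\int p\,d\nu=p(0)$ for all $p$ of degree at most $2k$. Then
$\mu_1=\nu^+/\nu^+(E)$ and $\mu_0=(\delta_0+\nu^-)/\nu^+(E)$ are probability measures on $[-R,R]$
with the same first $2k$ moments. Also $\mu_1\{0\}=0$ and $\mu_0\{0\}\ge1/N$.

Let $m_j$ be the difference of their $j$th moments. The Hermite expansion of
$\varphi(x-t)/\varphi(x)$ and the Cauchy--Schwarz inequality give
\[
\Big(\int|\varphi*\mu_0-\varphi*\mu_1|\Big)^2\le\sum_{j>2k}\frac{m_j^2}{j!}
\le4\sum_{j>2k}\Big(\frac{eR^2}{j}\Big)^j\le4\sum_{j>2k}e^{-j}\le4e^{-2k}.
\]
Draw the $\theta_i$, $i\in\mathcal A$, independently from $\mu_0$, or independently from $\mu_1$.
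The two laws of $X$ are at distance at most $we^{-k}\le1/w$. Under $\mu_1$ no coordinate in
$\mathcal A$ vanishes. Under $\mu_0$ at least $w/(2N)$ vanish with probability $1-o(1)$, because
$w/N\to\infty$. This proves (i).

(ii) Draw the $\theta_i$, $i\in\mathcal A$, independently and uniformly from $\{0,b\}$. Each is
misclassified by $\hat I$ with probability at least $\Phi(-b/2)$.

(iii) We use a random code, as in soft covering \cite{Wyn}. For $S\subseteq\{1,\ldots,n\}$ let
$P_S$ be the law of $X$ under $\theta=b1_S$, and let $\bar P$ be the average of all the $P_S$. Put
\[
\lambda=\int\frac{\varphi(x)^2+\varphi(x-b)^2}{\varphi(x)+\varphi(x-b)}\,dx<2,\qquad
N=\lceil n\lambda^n\rceil .
\]
For uniform $S$ we have $\EE\int(dP_S/d\bar P)^2d\bar P=\lambda^n$. So for independent uniform sets
$S_1,\ldots,S_N$, the expected $\chi^2$-divergence of $N^{-1}\sum_kP_{S_k}$ from $\bar P$ is at
most $\lambda^n/N\le1/n$.

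Choose $\sigma\in(0,1/12)$ with $\lambda e^{H(6\sigma)}<2$, where $H$ is the binary entropy in
nats. Call $S$ balanced if $\big||S|-n/2\big|\le\sigma n$. Fix a realization of the $S_k$ in which
the divergence and the fraction of unbalanced sets are both $o(1)$. Let $\cM$ consist of all
subsets of the balanced $S_k$. It is closed under intersections, and for $\tau\le\tau_2$,
\[
d_\tau(b1_S)=\max\{|S\cap S_k|:S_k\text{ balanced}\}.
\]
If $S$ is drawn from $S_1,\ldots,S_N$, this is at least $n/2-\sigma n$ with probability $1-o(1)$.
A uniform $S$ is within Hamming distance $6\sigma n$ of some $S_k$ with probability at most
$N2^{-n}e^{nH(6\sigma)}=o(1)$, and is balanced with probability $1-o(1)$. Since
$2|S\cap S_k|=|S|+|S_k|-|S\triangle S_k|$, it has $d_\tau<n/2-2\sigma n$ with probability
$1-o(1)$. So $\rho=\sigma/3$ works.

The complements of the members of $\cM$ form a collection closed under unions. Its effective
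dimension at $b1_{S^c}$ is $n$ minus the maximum displayed above. The same argument applies after
the change of data $X_i\mapsto b-X_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compare}]
For \eqref{cmp1}, rescale so that $\varepsilon=1$. Let $\Pi$ be the projection on the cube and
$\eta=(2C_0/\log(1/\delta))^{1/2}$. If $\eta>1$, the estimator $F(\Pi X)$ has error at most
$\sqrt n\le\eta\sqrt n$. So let $\eta\le1$; then $\delta A_\eta^2=1$.

Consider first one coordinate. Let $(\vartheta,f)$ be any pair of real random variables with $f$
bounded, and let $X=\vartheta+\xi$ and $Y=\vartheta+\eta Z$. Let $W$ equal $Y$ with probability
$\delta$ and an erasure symbol otherwise. Here $\xi$, $Z$, the erasure and $(\vartheta,f)$ are
independent. We claim that
\begin{equation}\label{mmse}
\EE\operatorname{Var}(f|X)\le\EE\operatorname{Var}(f|W).
\end{equation}
Assume $\EE f=0$. Put $g(Y)=\EE(f|Y)$ and $\tilde g(x)=\int g(x+z)L_\eta(z)\,dz$. The identity in
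Lemma \ref{kernel} gives $\EE[f\tilde g(X)]=\EE[fg(Y)]=\EE g(Y)^2$. The Cauchy--Schwarz inequality
and the pointwise bound in that lemma give
\[
\EE\tilde g(X)^2\le A_\eta\,\EE\int g(\vartheta+u)^2(\varphi*|L_\eta|)(u)\,du
\le A_\eta^2\,\EE g(Y)^2 .
\]
Hence
\[
\big(\EE g(Y)^2\big)^2=\big(\EE[\EE(f|X)\tilde g(X)]\big)^2\le
\EE[\EE(f|X)^2]\,A_\eta^2\,\EE g(Y)^2 .
\]
Thus $\EE[\EE(f|X)^2]\ge\delta\,\EE g(Y)^2=\EE[\EE(f|W)^2]$, which is \eqref{mmse}.

Now put any prior on the cube. Let $W_i$ equal $\theta_i+\eta Z_i$ with probability $\delta$ and
the erasure symbol otherwise, independently over $i$. Replace $X_1,\ldots,X_n$ by
$W_1,\ldots,W_n$ one at a time. At step $i$, condition on the other $n-1$ current observations and
apply \eqref{mmse} to $(\theta_i,F(\theta))$. This is allowed because the noise variables of
coordinate $i$ are independent of $\theta$ and of those observations. So the Bayes risk from $X$
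is at most the Bayes risk from $(W_1,\ldots,W_n)$.

Given $\theta$ and the $Z_i$, projecting the unerased $W_i$ on $[-M,M]$ produces a
$\delta$-subsample of the point $\theta'=\Pi((\theta_i+\eta Z_i)_i)$ of the cube. We also have
$\EE(F(\theta')-F(\theta))^2\le n\eta^2\EE Z^2$. Using a nearly minimax subsample estimator of
$F(\theta')$, we see that the square root of the Bayes risk is at most
$\cR_{\rm sub}(F,\delta)+\eta\sqrt{n\EE Z^2}$. By the minimax theorem \cite[Chapter 2]{LeCam}, the
minimax quadratic risk for the bounded functional $F$ in the model \eqref{model} is the supremum
of the Bayes risks. This proves \eqref{cmp1}.

For \eqref{cmp2}, let $\varepsilon=M/\delta$. The pointwise infimum of the
$\mathrm N(t,\varepsilon^2)$ densities over $|t|\le M$ has integral $2\Phi(-\delta)\ge1-\delta$.
So $\mathrm N(t,\varepsilon^2)=(1-\delta)Q+\delta Q_t$ for probability measures $Q$ and $Q_t$,
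where $Q$ does not depend on $t$. Draw from $Q_{\theta_i}$ if $\theta_i$ is revealed and from $Q$
otherwise. This turns a $\delta$-subsample into the data \eqref{model}.
\end{proof}

\begin{remark}\label{sharp}
In the proof of Theorem \ref{lower}(i), take $w=n$ and $b=k^{-1/2}$, so that $N=e^8$. Let $M=R$
and $F(\theta)=n^{-1/2}\sum_i(|\theta_i|\wedge b)$. The two priors show that
$\cR_{\rm noise}(F,1)\ge c\sqrt{n/\log n}$ for large $n$. Inverse probability weighting gives
$\cR_{\rm sub}(F,n^{-1/2})\le n^{1/4}$. So the last term of \eqref{cmp1} has the right order here.
\end{remark}

\begin{proof}[Proof of Theorem \ref{criterion}]
For either type of data, inferability is equivalent to the following property:
\begin{itemize}
\item[$(*)$] for all $M$ and $0<s<t$, the functional $r_t-r_s$ can be estimated on $[-M,M]^n$ with
root mean squared error $o(n)$.
\end{itemize}
Indeed, $(*)$ implies inferability by \eqref{slope}. Conversely, cut $[s,t]$ into cells of length
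$h$, and take an estimator with margin $\gamma n$ for each cell. Multiply their sum by
$h\varepsilon^2$. By \eqref{slope} and $0\le d_\tau\le n$, the result is within
$(h+(t-s)\gamma)n\varepsilon^2$ of $r_t-r_s$, with probability tending to one uniformly. Since
$0\le r_t-r_s\le(t-s)n\varepsilon^2$ and $h,\gamma$ can be arbitrarily small, truncation gives
$(*)$.

On the cube, each $\operatorname{dist}^2(\cdot,E)$ is $2M\sqrt n$-Lipschitz. So Theorem
\ref{compare} applies to $F=(r_t-r_s)/(4M\sqrt n)$. If $(*)$ holds for every $\delta$-subsample,
let $n\to\infty$ and then $\delta\to0$ in \eqref{cmp1}. This gives $(*)$ for the data
\eqref{model}. Conversely, suppose that $(*)$ holds for these data. Since
$r_{\lambda^2\tau}(\lambda\theta)=\lambda^2r_\tau(\theta)$ for $\lambda>0$, it then holds for
Gaussian data of every fixed noise level. By \eqref{cmp2} it holds for every $\delta$-subsample.
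\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
For $k\ge0$ let $I^k_\tau$ be the oracle model of the hierarchy $\cP_{2^k}$. By \eqref{opt},
$I^k_\tau\cap I_\tau$ is also optimal in $\cP_{2^k}$, so $I^k_\tau\subseteq I_\tau$. If
$d_\tau\le2^k$, then $I_\tau\subseteq\cP_{2^k}$ and hence $I^k_\tau=I_\tau$.

Let $\hat d_k$ be the estimator of Theorem \ref{upper} for $\cP_{2^k}$, with $w=a2^k$ and margin
$\gamma2^k/4$. Put
\[
\hat d=\sup_{k\ge0}\ \min\big\{2^k,\ (\hat d_k-\gamma2^k/4)_+\big\}.
\]
For a suitable $c>0$, all the $\hat d_k$ with $2^k>x$ succeed, except with probability at most
$c^{-1}e^{-cx}$. In that case $\hat d\le\max\{x,d_{\tau_1}\}$. The lower bound is trivial if
$d_{\tau_2}\le x$. Otherwise take $k$ with $2^{k-1}<d_{\tau_2}\le2^k$. Then
$\hat d\ge d_{\tau_2}-\gamma2^{k-1}\ge(1-\gamma)d_{\tau_2}$.
\end{proof}

\end{document}
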